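\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem*{thm*}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\logdet}{logdet}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\OL}{\mathrm{OL}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{Instance-optimal quantum algorithms for the log-determinant\\ and other spectral sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ positive semi-definite (PSD) matrix given by an $\alpha$-block-encoding, and let $f$ be operator monotone. We give a quantum algorithm that makes $O(\frac{\alpha}{\tau}\log\frac1\delta)$ queries and, with probability $1-\delta$, returns a number between $\Tr[f(A)]$ and $\Tr[f(A+\tau I)]$. The cost is independent of $f$, of $n$ and of the condition number $\kappa$, and it is optimal around every positive definite matrix of norm at most $\alpha/2$. In particular, the log-determinant can be estimated to absolute error $\Delta$ with $O(\alpha\Tr[A^{-1}]/\Delta)$ queries, where the algorithm of Luongo and Shao uses $\widetilde O(\alpha n\kappa/\Delta)$. We also determine the worst-case cost of a relative error estimate up to a constant factor. The algorithm uses neither a polynomial approximation of $f$ nor amplitude estimation: it evaluates a resolvent exactly, at a random point whose distribution we choose. For an arbitrary bounded $f$, we show that the best worst-case error achievable with $T$ queries is, up to absolute constants, an operator modulus of continuity of $f$ at $1/T$.
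\end{abstract}

\section{Introduction}

Likelihoods of Gaussian models, entropies, and counts of spanning trees are all computed by adding up the values of a function over the eigenvalues of a large matrix.

\begin{definition}[Spectral sum]
If $A$ is Hermitian with eigenvalues $\lambda_1,\dots,\lambda_n$, its spectral sum for a real function $f$ is $\Tr[f(A)]=\sum_j f(\lambda_j)$. For $f=\log$ it is the log-determinant $\logdet(A)$.
\end{definition}

The usual algorithms have two stages~\cite{HMAS}. They replace $f$ by a polynomial, and then estimate the trace of that polynomial statistically. Luongo and Shao~\cite{LS} implemented the two stages with singular value transformation~\cite{GSLW} and amplitude estimation. Their main theorem estimates $\logdet(A)$ to relative error $\epsilon$ with $\widetilde O(\alpha\kappa/\epsilon)$ queries to an $\alpha$-block-encoding, when $A\succeq I/\kappa$ and $\|A\|<1/e$. For absolute error $\Delta$ their proof gives $\widetilde O(\alpha n\kappa/\Delta)$. The factor $\alpha\kappa$ is the degree of the polynomial. It is paid in every round of amplitude estimation, even if only one eigenvalue is as small as $1/\kappa$.

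In this work we replace both stages by a single subroutine. The resulting error is the change in the spectral sum caused by a small perturbation of $A$, and no algorithm can avoid an error of this size.

\subsection{Main results}

\paragraph{Quantum algorithm for operator monotone functions}
A function $f$ on $(0,\infty)$ is \emph{operator monotone} if $0\prec A\preceq A'$ implies $f(A)\preceq f(A')$. Examples are $\log x$, $-1/x$, and $x^p$ for $0<p\le1$. The following combines Theorems~\ref{thm:main} and~\ref{thm:lower}.

\begin{thm*}[Informal -- Operator monotone spectral sums]
Given an $\alpha$-block-encoding of a PSD matrix $A$, a quantum algorithm with $O(\frac\alpha\tau\log\frac1\delta)$ queries returns, with probability $1-\delta$, a number $X$ such that
\[
\Tr[f(A)]\le X\le \Tr[f(A+\tau I)].
\]
For every $A\succ0$ with $\|A\|\le\alpha/2$, comparable accuracy on the matrices $A+tI$, $0\le t\le\tau$, requires $\Omega(\frac\alpha\tau\log\frac1\delta)$ queries.
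\end{thm*}

The algorithm is told nothing about the spectrum, while the lower bound applies even to algorithms that know $A$ and lack only $t$. This is what we mean by instance-optimal.

\paragraph{Quantum algorithm for log-determinants}
With $T$ queries and constant $\delta$, the error for $f=\log$ is $O\big(\sum_j\log(1+\frac{\alpha}{T\lambda_j})\big)$. Corollaries~\ref{cor:abs} and~\ref{cor:rel} draw the following consequences.

\begin{thm*}[Informal -- Log-determinant]
Absolute error $\Delta$ is achieved with $O\big(\frac{\alpha\Tr[A^{-1}]}{\Delta}\log\frac1\delta\big)$ queries. Under the hypotheses of~\cite{LS}, the worst-case query complexity for relative error $\epsilon$ is
\[
\Theta\left(\frac{\alpha\kappa}{\kappa^{2\epsilon/(1+\epsilon)}-1}\log\frac1\delta\right).
\]
\end{thm*}

The first bound replaces the largest inverse eigenvalue in~\cite{LS} by the average one. The saving can be of order $\min(n,\kappa)$. The second bound is always $O\big(\frac{\alpha\kappa}{\epsilon\log\kappa}\log\frac1\delta\big)$, and for fixed $\epsilon$ its exponent of $\kappa$ is less than one. We also tolerate a block-encoding error that is linear in $\epsilon/\kappa$, where~\cite{LS} requires a quadratic one.

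\paragraph{Quantum algorithm for the trace of the inverse}
The complexity of estimating $\Tr[A^{-1}]$ to relative error $\epsilon$ is $\Theta(\frac{\alpha\kappa}{\epsilon}\log\frac1\delta)$ (Corollary~\ref{cor:inv}). The bound in~\cite{LS} is $\widetilde O(\alpha^2\kappa^2/\epsilon)$, and $\widetilde O(\alpha\kappa/\epsilon)$ can be derived from~\cite{CGJ}.

\paragraph{Quantum algorithm for arbitrary functions}
Without monotonicity we can still determine the worst case (Theorem~\ref{thm:general}).

\begin{thm*}[Informal -- All spectral sums]
Let $f$ be any bounded function on any set $S\subseteq[-1,1]$. For matrices with spectrum in $S$, the least error to which $T$ queries can estimate $\Tr[f(A)]/n$ in every dimension is $\Theta(\omega_{f,S}(1/T))$, where $\omega_{f,S}$ is an operator modulus of continuity. The constants are absolute.
\end{thm*}

\paragraph{Applications}
In Section~\ref{sec:graphs} we count spanning trees at a cost governed by the average effective resistance of the graph. We also remove the condition number from the bound of~\cite{LS} for the von Neumann entropy of a graph.

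\paragraph{Origin of the techniques}
Our subroutine counts, coherently, how often a quantum walk visits its initial state. Its analysis is an instance of spectral averaging for rank-one perturbations: see Aleksandrov's disintegration theorem for Clark measures~\cite{CMR} and the work of Simon and Wolff~\cite{SW}. Returns of a quantum walk were related to Schur functions in~\cite{GVWW}. Feeding amplitude gradually into a repeated unitary is the idea behind the implementation of transducers~\cite{BY,BJY}. Our walk is the phased qubitization iterate of~\cite{LC}, and Cayley transforms were used to turn averages into phases in~\cite{KO,An}. We have not found Lemma~\ref{lem:sample} or Theorem~\ref{thm:main} in the literature.

\subsection{Preliminaries and notation}

Logarithms are natural, $\|\cdot\|$ is the operator or Euclidean norm, and $\ip{\cdot}{\cdot}$ is linear in its second argument. The function $\arccot$ takes values in $(0,\pi)$. We write $\kappa$ for a known number with $A\succeq I/\kappa$. This is how the condition number enters the proof in~\cite{LS}, and the best such $\kappa$ is of the order of the condition number when $\|A\|=\Theta(1)$. We allow arbitrary one- and two-qubit gates and exact classical arithmetic. We often use the identity
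\begin{equation}\label{eq:cot}
\frac1{1-e^{ix}}=\frac12+\frac i2\cot\frac x2 .
\end{equation}

By L\"owner's theorem~\cite[Chapter V]{Bhatia}, every operator monotone $f$ on $(0,\infty)$ is concave and has the form
\begin{equation}\label{eq:lowner}
f(x)=c+m\int_{[0,\pi/2]}k_\beta(x)\,d\nu(\beta),\qquad
k_\beta(x)=\cot(\beta+\arccot x)=\frac{x\cos\beta-\sin\beta}{x\sin\beta+\cos\beta},
\end{equation}
with $c\in\mathbb R$, $m\ge0$ and $\nu$ a probability measure. (The substitution $s=\cot\beta$ gives the familiar kernel $\frac{sx-1}{x+s}$.) We set $f(0)=f(0^+)$, which may be $-\infty$. With the convention $\cot\pi=-\infty$, formula~\eqref{eq:lowner} also holds at $x=0$ by monotone convergence.

\section{Quantum algorithms for spectral sums}

\begin{definition}[Block-encoding~\cite{GSLW,LC}]
A unitary $U$ on $q$ qubits and $\mathbb C^n$ is an $(\alpha,q,\varepsilon)$-encoding of $A$ if $\|A-\alpha(\bra{0^q}\otimes I)U(\ket{0^q}\otimes I)\|\le\varepsilon$. If $\varepsilon=0$ we call it an $\alpha$-block-encoding.
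\end{definition}

A query is a controlled application of $U$ or $U^\dagger$. An algorithm must work for every encoding of an admissible input. We use the standard operators
\[
R=\ket0\bra1\otimes U+\ket1\bra0\otimes U^\dagger,\qquad E=\ket+\ket{0^q}\otimes I,\qquad \Pi=EE^\dagger,\qquad B=E^\dagger RE .
\]
Here $R$ is a Hermitian unitary that costs two queries. The matrix $B$ is the Hermitian part of the encoded block, so $\|B\|\le1$ and $\|A-\alpha B\|\le\varepsilon$. If $v$ is a unit eigenvector of $B$ with eigenvalue $x$, then $Ev$ and $REv$ span a subspace invariant under $R$ and $\Pi$. In a suitable orthonormal basis that starts with $Ev$,
\begin{equation}\label{eq:plane}
R=\begin{pmatrix}x&\sqrt{1-x^2}\\ \sqrt{1-x^2}&-x\end{pmatrix},\qquad \Pi=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\end{equation}
If $|x|=1$, only the first coordinate is present. Let $\psi=n^{-1/2}\sum_j E\ket j\otimes\ket j$, which is prepared without queries. For every operator $M$ and every orthonormal basis $(v_j)$ of $\mathbb C^n$,
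\begin{equation}\label{eq:psi}
\ip{\psi}{(M\otimes I)\psi}=\frac1n\sum_j\ip{Ev_j}{MEv_j}.
\end{equation}

Now let $W$ be a unitary matrix and $b$ a unit vector whose spectral measure has weights $w_j>0$ at the eigenvalues $e^{i\phi_j}$. Define
\[
h_{W,b}(\phi)=\sum_j w_j\cot\frac{\phi-\phi_j}2 .
\]
This is a matrix element of the resolvent: by~\eqref{eq:cot}, if $e^{i\phi}$ is not an eigenvalue of $W$, then
\begin{equation}\label{eq:res}
\ip{b}{(I-e^{i\phi}W^\dagger)^{-1}b}=\frac12+\frac i2\,h_{W,b}(\phi).
\end{equation}

\begin{lem}[Resolvent sampling]\label{lem:sample}
Let $b$ be a known unit vector and let $p(z)=\sum_{k=0}^Nc_kz^k$ satisfy $\sum_k|c_k|^2=1$. There is a quantum algorithm with $N$ controlled applications of $W$ whose output has exactly the distribution of $h_{W,b}(\phi)$, where $\phi$ is random with density $|p(e^{i\phi})|^2/2\pi$.
\end{lem}

All the noise is in the argument $\phi$, and its distribution does not depend on $W$. A standard window makes this noise small.

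\begin{lem}[Window]\label{lem:window}
For every angle $\phi_0$, $w\in(0,1]$ and $\delta\in(0,1/3]$, there is such a polynomial $p$ of degree $O(\frac1w\log\frac1\delta)$ for which $\Pr[|\phi-\phi_0|>w]\le\delta$.
\end{lem}

Both lemmas are proved in Appendix~\ref{app:sample}.

\subsection{Operator monotone functions}

\subsubsection{Quantum algorithm}

\begin{thm}[Algorithm for operator monotone spectral sums]\label{thm:main}
Let $f$ be operator monotone on $(0,\infty)$, let $0<\tau\le\alpha$ and $\delta\in(0,1/3]$. Let $U$ be an $(\alpha,q,\varepsilon)$-encoding of a PSD matrix $A\in\mathbb C^{n\times n}$ with $\varepsilon\le\tau/8$. Algorithm~\ref{alg:main} makes $O(\frac\alpha\tau\log\frac1\delta)$ queries, with an absolute implied constant, and with probability at least $1-\delta$ its output satisfies
\[
\Tr[f(A)]\le X\le\Tr[f(A+\tau I)].
\]
\end{thm}

\begin{algorithm}[h]
\caption{Quantum algorithm for operator monotone spectral sums}\label{alg:main}
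\begin{algorithmic}[1]
\Require An encoding $U$ of $A$, the function $f$, and the parameters $\alpha,\tau,\delta$.
\State Replace $A,\tau,\varepsilon,f(x)$ by $A/\alpha,\tau/\alpha,\varepsilon/\alpha,f(\alpha x)$. Take $c,m,\nu$ from~\eqref{eq:lowner}.
\State Partition $[0,\pi/2]$ into $L$ equal intervals, where $L$ is the least power of two with $L\ge32/\tau$. Let $\beta_l$ be the midpoint of the $l$-th interval and $\nu_l$ its $\nu$-measure.
\State Set $W=\sum_l\ket l\bra l\otimes R(I-\Pi+e^{-2i\beta_l}\Pi)\otimes I$ and $b=\sum_l\sqrt{\nu_l}\,\ket l\otimes\psi$.
\State Run Lemma~\ref{lem:sample}, using the window of Lemma~\ref{lem:window} with $\phi_0=\frac\pi2-\frac{5\tau}{12}$ and $w=\frac\tau{12}$. Call the output $Y$.
\State \Return $X=n(c+mY)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}
After step 1 we have $\alpha=1$ and $\tau\le1$. Each application of $W$ costs two queries, so the query bound follows from Lemma~\ref{lem:window}. Let $x_j$ and $\lambda_j$ be the eigenvalues of $B$ and $A$ in increasing order. Then $|x_j|\le1$, and $|x_j-\lambda_j|\le\tau/8$ by Weyl's inequality.

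\emph{The resolvent of the walk.} Let $\phi\in(0,\pi)$ be such that $\zeta=e^{i\phi}$ is not an eigenvalue of $W$. Fix $l$ and an eigenvalue $x$ of $B$, and put $u=e^{2i\beta_l}$ and $y=\sqrt{1-x^2}$. On the subspace~\eqref{eq:plane},
\[
I-\zeta W^\dagger=\begin{pmatrix}1-\zeta ux&-\zeta uy\\-\zeta y&1+\zeta x\end{pmatrix}.
\]
The determinant is $1+\zeta x-u\zeta(x+\zeta)$. The upper left entry of the inverse is therefore
\[
\Big(1-u\,\frac{x+\zeta}{x+\bar\zeta}\Big)^{-1}=\frac1{1-e^{2i(\beta_l+\gamma)}},
\qquad\text{where}\quad\gamma=\arg(x+\zeta)=\arccot\frac{x+\cos\phi}{\sin\phi}.
\]
This is also correct when $y=0$. Equations~\eqref{eq:cot}, \eqref{eq:psi} and~\eqref{eq:res} now give
\begin{equation}\label{eq:h}
h_{W,b}(\phi)=\frac1n\sum_{j}\sum_l\nu_l\,k_{\beta_l}(a_j),\qquad a_j=\frac{x_j+\cos\phi}{\sin\phi}.
\end{equation}

\emph{The effect of the noise.} By Lemmas~\ref{lem:sample} and~\ref{lem:window}, it suffices to bound~\eqref{eq:h} when $\xi=\frac\pi2-\phi$ lies in $[\tau/3,\tau/2]$. Put $t=\tan(\xi/2)$. Since $\xi\le1/2$, we have $\xi/2\le t\le0.52\,\xi\le0.26$. As $|x_j|\le1$,
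\[
a_j-x_j=\tan\xi+x_j(\sec\xi-1)\in\Big[\frac{2t}{1+t},\frac{2t}{1-t}\Big]\subseteq\Big[\frac{3\xi}4,\frac{3\xi}2\Big]\subseteq\Big[\frac\tau4,\frac{3\tau}4\Big].
\]
Hence the interval $[a_j-\frac\tau8,a_j+\frac\tau8]$ is contained in both $[\lambda_j,\lambda_j+\tau]$ and $[0,2]$. On $[0,2]$ the derivative of $\arccot$ is at most $-1/5$, so
\[
\arccot(\lambda_j+\tau)+\frac\tau{40}\le\arccot a_j\le\arccot\lambda_j-\frac\tau{40}.
\]

\emph{The effect of the grid.} Every $\beta$ in the $l$-th interval has $|\beta-\beta_l|\le\frac\pi{4L}\le\frac\tau{40}$. Thus
\[
\beta+\arccot(\lambda_j+\tau)\le\beta_l+\arccot a_j\le\beta+\arccot\lambda_j .
\]
These angles lie in $(0,\pi]$, where $\cot$ decreases. It follows that $k_\beta(\lambda_j)\le k_{\beta_l}(a_j)\le k_\beta(\lambda_j+\tau)$. Integrating against $\nu$ gives
\[
f(\lambda_j)\le c+m\sum_l\nu_lk_{\beta_l}(a_j)\le f(\lambda_j+\tau).
\]
Summing over $j$ and using~\eqref{eq:h} completes the proof.
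\end{proof}

\subsubsection{Lower bound}

Suppose that $U=U^\dagger$, and let $O$ be controlled-$U$ tensored with an identity. After deferring measurements, the acceptance probability of an algorithm with $T$ queries has the form
\begin{equation}\label{eq:acc}
\ip{\chi}{C_0OC_1O\cdots OC_{2T}\chi},
\end{equation}
where the unit vector $\chi$ and the contractions $C_k$ do not depend on $U$. The next lemma adds the dependence on $\delta$ to the hybrid argument~\cite{BBBV}.

\begin{lem}[Detecting a shift]\label{lem:shift}
Let $A$ be Hermitian with $\|A\|\le\alpha/2$, and let $0<\tau\le\alpha/8$ and $\delta\in(0,1/3]$. Suppose an algorithm accepts $\alpha$-block-encodings of $A$ with probability at least $2/3$, and those of $A+tI$ with probability at most $\delta$ for all $t\in[\tau/2,\tau]$. Then it makes $T=\Omega(\frac\alpha\tau\log\frac1\delta)$ queries.
\end{lem}

\begin{proof}
Scale so that $\alpha=1$. For complex $t$ with $|t|\le2\tau$, put $A_t=A+tI$ and
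\[
U(t)=\begin{pmatrix}A_t&\sqrt{I-A_t^2}\\ \sqrt{I-A_t^2}&-A_t\end{pmatrix}.
\]
For real $t$ this is a Hermitian block-encoding of $A_t$. All the $A_t$ are diagonal in one orthonormal basis, with eigenvalues in the disc $|x|\le3/4$. There $\sqrt{1-x^2}$ is holomorphic with derivative of modulus less than $2$. So $U(t)$ is holomorphic and $\|U(t)-U(0)\|\le3|t|$.

Substituting $U(t)$ in~\eqref{eq:acc} gives a holomorphic function $P(t)$ with $|P(t)|\le(1+6\tau)^{2T}\le e^{12T\tau}$. Telescoping gives $1/3\le P(0)-P(\tau)\le6T\tau$. Next, apply the two-constants theorem~\cite{Ransford} to $\log|P|$ on the disc $|t|<2\tau$ slit along $[\tau/2,\tau]$. It yields
\[
\log\tfrac23\le\log P(0)\le c_0\log\delta+12T\tau,
\]
where $c_0>0$ is the harmonic measure of the slit seen from $0$. By scale invariance $c_0$ is an absolute constant. Since $T\tau\ge1/18$, we conclude that $20\,T\tau\ge c_0\log(1/\delta)$.
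\end{proof}

Write $\Lambda_A(\tau)=\Tr[f(A+\tau I)]-\Tr[f(A)]$ for the error bound in Theorem~\ref{thm:main}.

\begin{thm}[Optimality around every matrix]\label{thm:lower}
Let $f$ be operator monotone and non-constant, let $A\succ0$, and let $A,\tau,\delta$ be as in Lemma~\ref{lem:shift}. Suppose that for every $t\in[0,\tau]$, given an $\alpha$-block-encoding of $A+tI$, an algorithm estimates $\Tr[f(A+tI)]$ with error less than $\Lambda_A(\tau)/4$ and probability at least $1-\delta$. Then it makes $\Omega(\frac\alpha\tau\log\frac1\delta)$ queries.
\end{thm}

\begin{proof}
The function $\Lambda_A$ is nondecreasing and concave with $\Lambda_A(0)=0$, so $\Lambda_A(t)\ge\Lambda_A(\tau)/2$ for $t\in[\tau/2,\tau]$. Accept when the estimate is less than $\Tr[f(A)]+\Lambda_A(\tau)/4$, and apply Lemma~\ref{lem:shift}.
\end{proof}

Concavity also gives $\Lambda_{A+tI}(\tau)\le\Lambda_A(\tau)$ for $t\ge0$, and $\Lambda_A(C\tau)\le C\Lambda_A(\tau)$ for $C\ge1$. Hence, for a given number of queries, the errors in Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to an absolute constant.

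\subsection{Log-determinant}

\subsubsection{Applications and previous works}

Quantum algorithms for the log-determinant were first studied for training Gaussian processes~\cite{Zhao}. That algorithm and the later one of Giovannetti, Lloyd and Maccone~\cite{GLM} sample eigenvalues by phase estimation. To our knowledge, the bound of~\cite{LS} is the best one stated for this problem. Subsequent work has studied dequantization and hardness~\cite{EHL,Ji}, and the role of the approximate degree in the one clean qubit model~\cite{ZS}.

The closest work in spirit is that of Huang, Li, Zhang, Wu and Zhang~\cite{Huang} on entropies with purified access. They split the spectrum into dyadic bands and use variable-time estimation, so that a band of small mass is cheap. Their method uses known bounds on the masses and loses polylogarithmic factors. An adaptation might give the upper bound of Corollary~\ref{cor:abs} up to such factors. Theorem~\ref{thm:main} needs no such bounds and loses only a constant.

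\subsubsection{Quantum algorithm}

Since $k_\beta(x)=\partial_\beta\log(x\sin\beta+\cos\beta)$, we have $\log x=\int_0^{\pi/2}k_\beta(x)\,d\beta$. Thus $\nu$ is uniform, and Algorithm~\ref{alg:main} returns
\[
X=n\log\alpha+\frac{\pi n}2\,Y .
\]
The circuit is also gate-efficient. If $n$ is a power of two, $b$ is prepared by Hadamard and CNOT gates, and the phase $\beta_l$ is an affine function of the bits of $l$. With the subroutine of Appendix~\ref{app:sample}, a run with $T$ queries uses $O(T(q+\log n+\log T))$ other gates.

\begin{cor}[Absolute error]\label{cor:abs}
Let $A\succ0$, $\Delta>0$ and $\delta\in(0,1/3]$. Given a bound $K\ge\Tr[A^{-1}]$ and an $(\alpha,q,\varepsilon)$-encoding with $\varepsilon\le\frac18\min(\alpha,\Delta/K)$, one can estimate $\logdet(A)$ to absolute error $\Delta$, with probability $1-\delta$, using
\[
O\Big(\Big\lceil\frac{\alpha K}\Delta\Big\rceil\log\frac1\delta\Big)
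\]
queries. Conversely, fix any $A\succ0$ with $\|A\|\le\alpha/2$, and let $\Delta\le\lambda_{\min}(A)\Tr[A^{-1}]/24$, which includes every $\Delta\le1/24$. Achieving error $\Delta$ with probability $1-\delta$ on all $A+tI$ with $0\le t\le6\Delta/\Tr[A^{-1}]$ requires $\Omega\big(\frac{\alpha\Tr[A^{-1}]}\Delta\log\frac1\delta\big)$ queries.
\end{cor}

\begin{proof}
We have $\Lambda_A(\tau)=\sum_j\log(1+\tau/\lambda_j)\le\tau\Tr[A^{-1}]$. For the upper bound, take $\tau=\min(\alpha,\Delta/K)$ in Theorem~\ref{thm:main}. For the lower bound, take $\tau=6\Delta/\Tr[A^{-1}]\le\lambda_{\min}/4\le\alpha/8$. From $\log(1+x)\ge x/(1+x)$ we get $\Lambda_A(\tau)\ge\frac45\tau\Tr[A^{-1}]>4\Delta$, so Theorem~\ref{thm:lower} applies.
\end{proof}

For example, if a bounded number of eigenvalues equal $1/\kappa$ and the others are $\Theta(1)$, the factor $n\kappa$ of~\cite{LS} becomes $n+\kappa$.

\begin{cor}[Relative error in the worst case]\label{cor:rel}
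Let $\alpha\ge1$, $\kappa\ge3$, $\epsilon\in(0,1/6]$ and $\delta\in(0,1/3]$. Put $\eta=\frac{2\epsilon}{1+\epsilon}$ and $\tau_0=(\kappa^\eta-1)/\kappa$. Given an $(\alpha,q,\tau_0/16)$-encoding of $A$ with $I/\kappa\preceq A\prec I/e$, one can estimate $\logdet(A)$ to relative error $\epsilon$, with probability $1-\delta$, using
\[
O\Big(\frac{\alpha\kappa}{\kappa^\eta-1}\log\frac1\delta\Big)\subseteq O\Big(\frac{\alpha\kappa}{\epsilon\log\kappa}\log\frac1\delta\Big)
\]
queries. For $\kappa\ge100$ the first bound is optimal in every dimension, even for exact encodings.
\end{cor}

\begin{proof}
The function $s(\lambda)=\lambda^{1-\eta}-\lambda$ is concave, with $s(1/\kappa)=\tau_0$ and $s(1)=0$. So $s(\lambda)\ge(1-\lambda)\tau_0\ge\tau_0/2$ on $[1/\kappa,1/e]$. Apply Theorem~\ref{thm:main} with $\tau=\tau_0/2$. Since $\lambda_j+\tau\le\lambda_j^{1-\eta}$, we obtain
\[
\logdet(A)\le X\le(1-\eta)\logdet(A).
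\]
Because $(1+\epsilon)(1-\eta)=1-\epsilon$, the estimate $(1+\epsilon)X$ has relative error at most $\epsilon$. The second bound follows from $\kappa^\eta-1\ge\eta\log\kappa\ge\epsilon\log\kappa$.

For the lower bound, take $A=I/\kappa$ and $\tau=3\tau_0\le3\kappa^{-5/7}\le1/8$. All the matrices $A+tI$ with $0\le t\le\tau$ are admissible. A valid estimate for $A$ has absolute value at least $(1-\epsilon)n\log\kappa$. If $t\ge\tau/2$, then $1/\kappa+t>\kappa^{\eta-1}$, so a valid estimate for $A+tI$ has absolute value less than $(1-\epsilon)n\log\kappa$. Now apply Lemma~\ref{lem:shift}.
\end{proof}

\subsection{Matrix inverse}

Variable-time amplitude estimation~\cite{CGJ}, applied to $A^{-1/2}$ and a maximally entangled state, gives the next upper bound up to logarithmic factors. The related problem of estimating effective resistances has been treated with transducers in~\cite{ARZ}.

\begin{cor}[Trace of the inverse]\label{cor:inv}
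Let $\alpha\ge1$, $\kappa\ge100$, $\epsilon\in(0,1/6]$ and $\delta\in(0,1/3]$. For $I/\kappa\preceq A\preceq I$, estimating $\Tr[A^{-1}]$ from an $\alpha$-block-encoding, to relative error $\epsilon$ and with probability $1-\delta$, has query complexity $\Theta(\frac{\alpha\kappa}\epsilon\log\frac1\delta)$.
\end{cor}

\begin{proof}
Use Theorem~\ref{thm:main} with $f(x)=-1/x=k_{\pi/2}(x)$ and $\tau=\epsilon/\kappa$. Since $\lambda_j+\tau\le(1+\epsilon)\lambda_j$, the number $-X$ lies between $\Tr[A^{-1}]/(1+\epsilon)$ and $\Tr[A^{-1}]$. For the lower bound, use Lemma~\ref{lem:shift} with $A=I/\kappa$ and $\tau=6\epsilon/\kappa$. The valid estimates in the two cases are separated because $\frac{1+\epsilon}{1+3\epsilon}<1-\epsilon$.
\end{proof}

\subsection{Arbitrary functions}

The other two spectral sums in~\cite{LS}, the entropy and the Schatten norms, come from functions that are in general not operator monotone. For them, and for every other function, the relevant quantity is the following version of a notion studied by Aleksandrov and Peller~\cite{AP}.

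\begin{definition}[Operator modulus of continuity]\label{def:omega}
Let $S\subseteq[-1,1]$ be nonempty and let $f:S\to\mathbb R$ be bounded. Put $\Gamma=\{z:|z|=1,\ \re z\in S\}$ and $F(z)=f(\re z)$. Then $\omega_{f,S}(t)$ is the supremum of $\|F(D)-F(D')\|$ over unitary matrices $D,D'$ of any common size, with spectra in $\Gamma$ and $\|D-D'\|\le t$.
\end{definition}

Call $\epsilon$ \emph{attainable with $T$ queries} if, for every $n$, some $T$-query algorithm estimates $\Tr[f(A)]/n$ within $\epsilon$, with probability $2/3$, from any $1$-block-encoding of any Hermitian $n\times n$ matrix $A$ with spectrum in $S$. Let $\mathcal E_T(f,S)$ be the infimum of the attainable errors.

\begin{thm}[Query complexity of all spectral sums]\label{thm:general}
For all such $f$ and $S$, and all integers $T\ge1$,
\[
\tfrac1{40}\,\omega_{f,S}(1/T)\le\mathcal E_T(f,S)\le205\,\omega_{f,S}(1/T).
\]
\end{thm}

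The proof is in Appendix~\ref{app:general}. This theorem counts queries only, and we do not bound the other gates.

\begin{cor}[Entropy and Schatten sums]\label{cor:examples}
As $\epsilon\to0$, the number of queries needed to attain error $\epsilon$ is:
\begin{itemize}
\item $\Theta(\frac1\epsilon\log\frac1\epsilon)$ for $f(x)=-x\log x$ on $[0,1]$;
\item for $f(x)=|x|^p$ on $[-1,1]$ with $p>0$ fixed, $\Theta(\epsilon^{-1/p})$ if $p<1$, $\Theta(\frac1\epsilon\log\log\frac1\epsilon)$ if $p=1$, and $\Theta(\frac1\epsilon)$ if $p>1$.
\end{itemize}
\end{cor}

\begin{proof}
Let $\omega^{\rm sa}_{f,S}(t)$ be the supremum of $\|f(A)-f(A')\|$ over Hermitian matrices with spectra in $S$ and $\|A-A'\|\le t$. Then
\[
\omega^{\rm sa}_{f,S\cap[-1/2,1/2]}(t/2)\le\omega_{f,S}(t)\le\omega^{\rm sa}_{f,S}(t).
\]
For the right inequality take $A=(D+D^\dagger)/2$. For the left one take $D=A+i\sqrt{I-A^2}$. The power series of the square root shows that $\|D-D'\|\le2\|A-A'\|$ when $\|A\|,\|A'\|\le1/2$.

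For the entropy, write $-x\log x=\int_0^1\frac x{x+s}\,ds-x\log(1+x)$. By the resolvent identity, the integrand has modulus $\omega^{\rm sa}(t)\le\min(1,t/s)$, and the last term has modulus at most $2t$. This gives the upper bound $t(3+\log\frac1t)$. The scalars $0$ and $t$ give the lower bound $t\log\frac1t$.

For $|x|^p$ on an interval $[-a,a]$, the modulus $\omega^{\rm sa}(t)$ is known to have order $t^p$ if $p<1$, order $t$ if $p>1$~\cite{AP,AP2}, and order $t\log\log\frac1t$ if $p=1$~\cite{AP}. These results concern Hilbert space operators, but compression shows that matrices give the same supremum. Now apply Theorem~\ref{thm:general}.
\end{proof}

\section{Applications in spectral graph theory}\label{sec:graphs}

Let $G$ be a connected graph on $n\ge2$ vertices, and suppose we have an $\alpha$-block-encoding of its Laplacian $\mathcal L$. In this section $\epsilon\le1/2$ and the success probability is $2/3$.

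\subsection{Estimating the number of spanning trees}

\begin{cor}
Given an upper bound $\bar r$ on the average effective resistance between two distinct vertices, the number $t(G)$ of spanning trees can be estimated to relative error $\epsilon$ with $O(\alpha n\bar r/\epsilon)$ queries.
\end{cor}

\begin{proof}
Let $u$ be the uniform unit vector and $A=\mathcal L+\alpha uu^\dagger$. A linear combination of unitaries gives a $2\alpha$-block-encoding of $A$ with one query. By the matrix-tree theorem, $\det A=\alpha n\,t(G)$. The effective resistances of all pairs add up to $n\Tr[\mathcal L^+]$, where $\mathcal L^+$ is the pseudoinverse. Since $\|\mathcal L\|\le\alpha$,
\[
\Tr[A^{-1}]=\Tr[\mathcal L^+]+1/\alpha\le2\Tr[\mathcal L^+]\le n\bar r .
\]
Apply Corollary~\ref{cor:abs} with $\Delta=\epsilon/2$ and exponentiate.
\end{proof}

For the square grid we may take $\alpha=O(1)$ and $\bar r=O(\log n)$, while the condition number is $\Omega(n)$. The cost is $O(n\log n/\epsilon)$, whereas the bound $\widetilde O(n\alpha\kappa/\epsilon)$ of~\cite{LS} is at least quadratic in $n$. For the different cost measure of adjacency-list queries, see~\cite{HTS}.

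\subsection{Estimating the von Neumann entropy}

\begin{cor}
If $s=\Tr[\mathcal L]$ is known, the entropy of $\mathcal L/s$ can be estimated to absolute error $\epsilon$ with $O\big(\frac{n\alpha}{\epsilon s}\log\frac{n\alpha}{\epsilon s}\big)$ queries.
\end{cor}

\begin{proof}
With $f(x)=-x\log x$, the entropy equals $\log\frac s\alpha+\frac\alpha s\Tr[f(\mathcal L/\alpha)]$. Apply Corollary~\ref{cor:examples} with error $\frac{\epsilon s}{n\alpha}$.
\end{proof}

The corresponding bound in~\cite{LS} has an additional factor $\kappa$.

\section{Conclusions and future works}

For operator monotone spectral sums, $T$ queries to a block-encoding determine the answer as accurately as a perturbation of the matrix of size $\alpha/T$ allows. For all other spectral sums, the worst-case error is an operator modulus of continuity.

Several questions remain. We do not know an instance-optimal algorithm for general $f$, which would bear on relative error estimates of Schatten norms. We have not given efficient circuits for Theorem~\ref{thm:general}. Finally, our lower bounds treat the block-encoding as a black box, so they do not exclude faster algorithms that use the entries of $A$ or a factorization of it.

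\appendix

\section{Resolvent sampling subroutines}\label{app:sample}

Add a counter with $J$ states, where $J$ is the least power of two greater than $N$, and let $\mathsf S$ increment it modulo $J$. Put
\[
\mathcal W=(I\otimes W)\big(I\otimes(I-bb^\dagger)+\mathsf S\otimes bb^\dagger\big),\qquad
W_\theta=W\big(I+(e^{i\theta}-1)bb^\dagger\big).
\]
To apply $\mathcal W$, undo the preparation of $b$, increment the counter if the register is zero, redo the preparation, and apply $W$. Let $r_k=(\sum_{j<k}|c_j|^2)^{1/2}$, so that $r_0=0$ and $r_{N+1}=1$.

\begin{algorithm}[h]
\caption{Resolvent sampling}\label{alg:sample}
\begin{algorithmic}[1]
\Require A unitary $W$, a unit vector $b$, and the coefficients $c_0,\dots,c_N$ of $p$.
\State Prepare a flag qubit in $\ket0$, the counter in $\ket0$, and the state $b$.
\For{$k=N,N-1,\dots,0$}
\State Controlled on the counter being $0$, rotate the flag so that $r_{k+1}\ket0\mapsto r_k\ket0+c_k\ket1$.
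\State If $k>0$, apply $\mathcal W$ controlled on the flag being $1$.
\EndFor
\State Draw $\theta_0$ uniformly from $[0,2\pi/J)$. Measure the counter in the orthonormal basis $J^{-1/2}\sum_{k=0}^{J-1}e^{-ik\theta}\ket k$, indexed by $\theta=\theta_0+2\pi j/J$ for $0\le j<J$.
\State \Return $\cot(\theta/2)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We analyse Algorithm~\ref{alg:sample}.

\emph{The state.} Let $b_0=\ket0\otimes b$. The first application of $\mathcal W$ to $b_0$ increments the counter with certainty. So for $1\le k\le N$, the vector $\mathcal W^kb_0$ is supported on the counter values $1,\dots,k$. We claim that after the rotation in round $k$ the state is
\[
r_k\ket0\otimes b_0+\ket1\otimes\sum_{j\ge k}c_j\mathcal W^{j-k}b_0 .
\]
This holds for $k=N$. If it holds for some $k>0$, then after the controlled $\mathcal W$ the only component with counter $0$ is $r_k\ket0\otimes b_0$. The next rotation therefore gives the claim for $k-1$. The loop ends in the state $\ket1\otimes p(\mathcal W)b_0$.

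\emph{The measurement.} The counter never wraps around, so each increment contributes a factor $e^{i\theta}$ to the amplitude of the outcome $\theta$. That outcome leaves the unnormalized state $J^{-1/2}p(W_\theta)b$. Taking $\theta_0$ into account, $\theta$ has density $\|p(W_\theta)b\|^2/2\pi$ on $[0,2\pi)$.

\emph{A coupling.} Let $\mu_\theta$ be the spectral measure of $b$ for $W_\theta$, and consider the measure
\[
|p(e^{i\phi})|^2\,\mu_\theta(d\phi)\,\frac{d\theta}{2\pi}
\]
on pairs $(\theta,\phi)$. Its $\theta$-marginal is the distribution of the outcome. Since $W_\theta b=e^{i\theta}Wb$, for each $k\ge1$ the moment $\ip{b}{W_\theta^kb}$ is a polynomial in $e^{i\theta}$ with no constant term. So the probability measure $\int\mu_\theta\,d\theta/2\pi$ has vanishing Fourier coefficients at all $k\ne0$, and it is uniform. Hence the $\phi$-marginal has density $|p(e^{i\phi})|^2/2\pi$.

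\emph{The eigenvalue equation.} Almost surely, $\zeta=e^{i\phi}$ is an eigenvalue of $W_\theta$. Since $\phi$ has a density, $\zeta$ is almost surely not an eigenvalue of $W$. The equation $W_\theta v=\zeta v$, with $v\ne0$, can be written as
\[
(I-\zeta W^\dagger)v=(1-e^{i\theta})\ip bv\,b .
\]
The left side is nonzero, so $\ip bv\ne0$ and $e^{i\theta}\ne1$. Solving for $v$ and taking the inner product with $b$ gives
\[
\frac1{1-e^{i\theta}}=\ip b{(I-\zeta W^\dagger)^{-1}b}.
\]
By~\eqref{eq:cot} and~\eqref{eq:res}, $\cot(\theta/2)=h_{W,b}(\phi)$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $d=\lceil16/w\rceil$ and $r=\lceil\log_2(1/\delta)\rceil$, and take $p(z)$ proportional to $\big(\sum_{j<d}(ze^{-i\phi_0})^j\big)^r$. Its degree is less than $dr$. The density of $x=\phi-\phi_0\in[-\pi,\pi]$ is proportional to $a(x)^{2r}$, where $a(x)=\big|\frac{\sin(dx/2)}{d\sin(x/2)}\big|$. We have $a(x)\ge2/\pi$ for $|x|\le\pi/d$, and $a(x)\le\frac\pi{d|x|}$ throughout. Therefore
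\[
\Pr[|x|>w]\le\frac{\frac{2\pi}d\big(\frac\pi{dw}\big)^{2r-1}}{\frac{2\pi}d\big(\frac2\pi\big)^{2r}}\le\frac\pi2\Big(\frac{\pi^2}{32}\Big)^{2r-1}\le2^{-r}.\qedhere
\]
\end{proof}

For functions that are not monotone we need a different bound on the effect of the noise. In the next lemma, $y$ plays the role of the catalyst of a transducer~\cite{BJY}.

\begin{lem}[Flat window]\label{lem:flat}
Suppose $(I-W)y=b$. Let $Y$ be the output of Lemma~\ref{lem:sample} when all $c_k=(N+1)^{-1/2}$. Then for all $s>0$,
\[
\Pr\big[\,|Y/2+\im\ip by|>s\,\big]\le\frac{4\|y\|^2}{\pi(N+1)s}.
\]
\end{lem}

\begin{proof}
The vector $b$ is orthogonal to $\ker(I-W)$, so the numbers $u_j=\cot(\phi_j/2)$ are finite. By~\eqref{eq:cot},
\[
2\im\ip by=\sum_jw_ju_j,\qquad \sum_jw_j(1+u_j^2)\le4\|y\|^2 .
\]
With $u=\cot(\phi/2)$, the subtraction formula for the cotangent gives
\[
h_{W,b}(\phi)+2\im\ip by=\sum_j\frac{w_j(1+u_j^2)}{u_j-u}.
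\]
Boole's lemma~\cite{CMR} states that, for positive $m_j$, the set of real $u$ with $|\sum_jm_j/(u_j-u)|>2s$ has Lebesgue measure $\sum_jm_j/s$. Finally, $|p(e^{i\phi})|^2\le\frac1{(N+1)\sin^2(\phi/2)}$ and $|du/d\phi|=\frac1{2\sin^2(\phi/2)}$. So the density of $u$ is at most $\frac1{\pi(N+1)}$, and the bound follows.
\end{proof}

\section{The query complexity of arbitrary spectral sums}\label{app:general}

We first show that every function is close to an operator Lipschitz one, and then give an algorithm for operator Lipschitz functions. The lower bound is a hybrid argument along a path of product distributions.

\subsection{Approximation by operator Lipschitz functions}

Let $\Gamma$ be a subset of the unit circle. For $g:\Gamma\to\mathbb R$, let $\omega_g(t)$ be the supremum of $\|g(D)-g(D')\|$ over the pairs in Definition~\ref{def:omega}, and put $\|g\|_\OL=\sup_{t>0}\omega_g(t)/t$. If $\Gamma$ is finite, then $\|g\|_\OL<\infty$, because $g$ is the restriction of a polynomial.

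Write $\mu\sim_t\mu'$ if $\mu$ and $\mu'$ are the spectral measures of one unit vector for two unitary matrices with spectra in $\Gamma$ and distance at most $t$. This relation is symmetric and $g(D)-g(D')$ is Hermitian. With $\mu(g)=\int g\,d\mu$, it follows that
\begin{equation}\label{eq:dual}
\omega_g(t)=\sup\{\mu'(g)-\mu(g):\mu\sim_t\mu'\}.
\end{equation}

\begin{lem}\label{lem:rel}
\begin{enumerate}
\item[(i)] The pairs with $\mu\sim_t\mu'$ form a convex set. It contains $(\mu,\mu)$ for every finitely supported probability measure $\mu$ on $\Gamma$.
\item[(ii)] If $\mu\sim_t\mu'$ and $\mu'\sim_{t'}\mu''$, then $\mu\sim_{t+t'}\mu''$.
\item[(iii)] If $\mu\sim_t\mu'$ and $0<r\le1$, there are $\rho\sim_{rt}\rho'$ with $\rho'-\rho=r(\mu'-\mu)$. In particular, $\omega_g(rt)\ge r\,\omega_g(t)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Take direct sums for convexity, and $D=D'$ for the pairs $(\mu,\mu)$.

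(ii) Let $(D_0,D_1,v)$ and $(D_2,D_3,v')$ witness the two relations. The vectors $v\oplus0$ and $0\oplus v'$ have the same spectral measure for $D_1\oplus D_2$. So some unitary $V$ commuting with $D_1\oplus D_2$ maps the first to the second. The matrices $D_0\oplus D_2$ and $V^\dagger(D_1\oplus D_3)V$ are within $t$ and $t'$ of $D_1\oplus D_2$. The spectral measures of $v\oplus0$ for them are $\mu$ and $\mu''$.

(iii) Let $(D,D',v)$ witness the relation. Let $V$ rotate the two summands of the doubled space by the angle $a=\arcsin r$. Then $\|[D\oplus D',V]\|=r\|D-D'\|\le rt$. Consider the vector $\cos\beta\,v\oplus\sin\beta\,v$ with $\beta=\frac\pi4-\frac a2$. Its spectral measure for $D\oplus D'$ is $\cos^2\!\beta\,\mu+\sin^2\!\beta\,\mu'$. For $V^\dagger(D\oplus D')V$ it is the same expression with $\beta+a$ in place of $\beta$. The difference is $r(\mu'-\mu)$.
\end{proof}

\begin{lem}\label{lem:approx}
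Let $\Gamma$ be finite, $F:\Gamma\to\mathbb R$ and $\tau\in(0,1]$. There is $g:\Gamma\to\mathbb R$ with $\|F-g\|_\infty+\tau\|g\|_\OL\le3\,\omega_F(\tau)$.
\end{lem}

\begin{proof}
If $\omega_F(\tau)=0$, then $\omega_F(2)=0$ by (iii), so $F$ is constant and we take $g=F$. Assume $\omega_F(\tau)>0$.

By Lemma~\ref{lem:rel}, the sets $\Sigma_t=\{(\mu'-\mu)/t:\mu\sim_t\mu'\}$ are convex and symmetric, and they grow as $t$ decreases. Their union $\Sigma$ is thus convex and symmetric. By~\eqref{eq:dual} its support function is $\|\cdot\|_\OL$, so it is bounded. Let $\mathcal B$ be the set of differences of probability measures on $\Gamma$. Its support function is $\osc g=\max g-\min g$. The minimax theorem gives
\[
\inf_g\big[\osc(F-g)+\tau\|g\|_\OL\big]
=\inf_g\max_{\sigma\in\mathcal B,\ \sigma'\in\tau\overline\Sigma}\big[\sigma(F)+(\sigma'-\sigma)(g)\big]
=\max_{\sigma\in\mathcal B\cap\tau\overline\Sigma}\sigma(F).
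\]
We show that the right side is at most $2\omega_F(\tau)$. This proves the lemma, since adding a constant to $g$ makes $\|F-g\|_\infty\le\osc(F-g)$.

The origin is in the relative interior of $\Sigma$, so $r\overline\Sigma\subseteq\Sigma$ for $0<r<1$. It is therefore enough to consider $\sigma\in\mathcal B\cap\tau\Sigma$. Write $\sigma=\rho'-\rho$ with probability measures $\rho,\rho'$. For a large integer $d$ we have $\sigma/\tau\in\Sigma_{\tau/d}$, that is, $\sigma/d=\mu'-\mu$ with $\mu\sim_{\tau/d}\mu'$. The measures $\rho_k=\rho+k\sigma/d$, for $0\le k\le d$, are probability measures. By (i),
\[
\tfrac12(\mu+\rho_k)\ \sim_{\tau/d}\ \tfrac12(\mu'+\rho_k)=\tfrac12(\mu+\rho_{k+1})\qquad(0\le k<d).
\]
By (ii), $\frac12(\mu+\rho)\sim_\tau\frac12(\mu+\rho')$. Then~\eqref{eq:dual} gives $\sigma(F)/2\le\omega_F(\tau)$.
\end{proof}

\subsection{Quantum algorithm}

\begin{lem}\label{lem:OL}
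Let $\Gamma$ be finite, $g:\Gamma\to\mathbb R$, and $N\ge0$ an integer. Let $Q$ be a unitary matrix and $\psi$ a known unit vector whose spectral measure is supported on $\Gamma$. With $N$ controlled applications of each of $Q$ and $Q^\dagger$, one can estimate $\ip\psi{g(Q)\psi}$ to error $17\|g\|_\OL/(N+1)$ with probability at least $3/4$.
\end{lem}

\begin{proof}
Constant functions are trivial. After scaling and adding a constant, we may assume $\|g\|_\OL=1$ and $|g|\le1$.

\emph{Factoring the divided differences.} This step is standard~\cite{AP2}. Let $D$ be unitary with spectrum in $\Gamma$. For Hermitian $Z$, comparing $D$ with $e^{itZ}De^{-itZ}$ as $t\to0$ gives $\|[g(D),Z]\|\le\|[D,Z]\|$. The inequality extends to all $Z$: apply it to $D\oplus D$ and the Hermitian dilation of $Z$, and use $\|[D,Z^\dagger]\|=\|[D,Z]\|$.

Now take $D=\mathrm{diag}(z)_{z\in\Gamma}$. Every matrix with zero diagonal is a commutator $[D,Z]$, and deleting the diagonal of a matrix at most doubles its norm. So entrywise multiplication by the matrix with off-diagonal entries $\frac{g(z)-g(w)}{z-w}$ and zero diagonal has norm at most $2$. Multiplying row $z$ by $-iz$, we get the same bound for the Hermitian matrix
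\[
M_{zw}=\frac{i(g(w)-g(z))}{1-\bar zw}\quad(z\ne w),\qquad M_{zz}=0 .
\]
By the factorization theorem for Schur multipliers~\cite[Chapter 8]{Paulsen}, $M_{zw}=\ip{a_z}{a'_w}$ for vectors of squared norm at most $2$ in a finite-dimensional space. Put $u_z^\pm=(a_z\pm a'_z)/2$. Since $M$ is Hermitian,
\[
M_{zw}=\ip{u_z^+}{u_w^+}-\ip{u_z^-}{u_w^-},\qquad\|u_z^+\|^2+\|u_z^-\|^2\le2 .
\]

\emph{Building the walk.} We use a lurking isometry argument~\cite{AM}. Define
\[
y_z=\big(\tfrac12+ig(z)\big)\oplus u_z^+\oplus zu_z^-,\qquad e=1\oplus0\oplus0,\qquad\Phi(z)=1\oplus zI\oplus\bar zI .
\]
Then
\[
\ip{\Phi(z)y_z}{\Phi(w)y_w}-\ip{y_z-e}{y_w-e}=i(g(w)-g(z))-(1-\bar zw)M_{zw}=0 .
\]
The two families have the same Gram matrix. So there is a unitary $V$, depending only on $g$, with $V\Phi(z)y_z=y_z-e$ for all $z\in\Gamma$.

Decompose $\psi=\sum_z\psi_z$ with $Q\psi_z=z\psi_z$, and put
\[
W=(V\otimes I)\big(I\oplus(I\otimes Q)\oplus(I\otimes Q^\dagger)\big),\qquad b=e\otimes\psi,\qquad y=\sum_zy_z\otimes\psi_z .
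\]
Then $(I-W)y=b$, $\im\ip by=\ip\psi{g(Q)\psi}$ and $\|y\|^2\le13/4$. By Lemma~\ref{lem:flat}, the estimate $-Y/2$ has error greater than $17/(N+1)$ with probability at most $\frac{13}{17\pi}<\frac14$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:general}]
Take $\Gamma$ and $F$ from Definition~\ref{def:omega}, and write $\omega=\omega_{f,S}(1/T)$. Let $Q=R(2\Pi-I)\otimes I$. On the subspace~\eqref{eq:plane}, the eigenvalues of $R(2\Pi-I)$ have real part $x$. So the spectral measure of $\psi$ is supported on $\Gamma$, and $\ip\psi{F(Q)\psi}=\Tr[f(A)]/n$ by~\eqref{eq:psi}.

Choose a finite $\frac1{24T}$-net $\Gamma'\subseteq\Gamma$. Lemma~\ref{lem:approx} gives $g$ on $\Gamma'$ with $\|F-g\|_\infty+\|g\|_\OL/T\le3\omega$, where the norms are taken on $\Gamma'$. Run the algorithm of Lemma~\ref{lem:OL} for $g$ on $Q$, with $N=\lfloor T/4\rfloor$. This makes $4N\le T$ queries.

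For the analysis, let $Q'$ be obtained from $Q$ by moving each eigenvalue in $\Gamma$ to a nearest point of $\Gamma'$. This changes $\ip\psi{F(Q)\psi}$ by at most $\omega$. A run on $Q'$ would, with probability at least $3/4$, estimate $\Tr[f(A)]/n$ with error at most
\[
\omega+\|F-g\|_\infty+68\|g\|_\OL/T\le205\,\omega .
\]
The final states of the runs on $Q$ and $Q'$ differ by at most $N\|Q-Q'\|\le1/96$. So the actual run has the same accuracy with probability at least $2/3$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:general}]
Let $\tau=\frac1{20T}$. By Lemma~\ref{lem:rel}(iii), it suffices to show that no $\epsilon<\omega_F(\tau)/2$ is attainable. Suppose that one is. By~\eqref{eq:dual}, there are unitaries $D_0=\sum_wwP^0_w$ and $D_1=\sum_zzP^1_z$, written in spectral form with spectra in $\Gamma$, and a unit vector $v$, such that $\|D_1-D_0\|\le\tau$ and the measures $\mu_k(z)=\|P^k_zv\|^2$ satisfy $\mu_1(F)-\mu_0(F)>2\epsilon$.

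For $x\in\Gamma^n$, encode the matrix $\mathrm{diag}(\re x_i)$ by the Hermitian unitary
\[
U_x=\sum_iR(x_i)\otimes\ket i\bra i,\qquad R(z)=\begin{pmatrix}\re z&\im z\\ \im z&-\re z\end{pmatrix}.
\]
Let $a(x)$ be the probability that the output on $U_x$ exceeds $\frac12(\mu_0(F)+\mu_1(F))$. Put $\mu_t=(1-t)\mu_0+t\mu_1$ and $P(t)=\mathbb E_{x\sim\mu_t^{\otimes n}}[a(x)]$. By the law of large numbers, $P(1)-P(0)\ge\frac13-o(1)$ as $n\to\infty$. We obtain a contradiction by bounding $P'$.

Telescope~\eqref{eq:acc} for two inputs $x$ and $x'$. This writes $a(x)-a(x')$ as a sum of $2T$ matrix elements of $O_x-O_{x'}$ between vectors of norm at most one. The left vectors depend only on $x$, and the right vectors only on $x'$. Collect their components with control bit $1$ and index $i$ into direct sums $\ell_{x,i}$ and $r_{x',i}$. Omitting identity factors, we get
\begin{equation}\label{eq:tele}
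a(x)-a(x')=\sum_i\ip{\ell_{x,i}}{(R(x_i)-R(x'_i))r_{x',i}},\qquad
\sum_i\|\ell_{x,i}\|^2\le2T,\quad\sum_i\|r_{x',i}\|^2\le2T .
\end{equation}

Fix $i$ and all the coordinates of $x$ other than $x_i$. Write $a(z),\ell_z,r_z$ for the values of $a(x),\ell_{x,i},r_{x,i}$ when $x_i=z$. Put
\[
\tilde\ell=\sum_zP^1_zv\otimes\ell_z,\qquad\tilde r=\sum_wP^0_wv\otimes r_w,\qquad\mathcal R_k=\sum_zP^k_z\otimes R(z).
\]
Since each family of projections sums to $I$, equation~\eqref{eq:tele} gives
\begin{equation}\label{eq:one}
\sum_z(\mu_1(z)-\mu_0(z))\,a(z)=\sum_{z,w}\ip{P^1_zv}{P^0_wv}\,(a(z)-a(w))=\ip{\tilde\ell}{(\mathcal R_1-\mathcal R_0)\tilde r}.
\end{equation}
A fixed change of basis turns $R(z)$ into $\left(\begin{smallmatrix}0&\bar z\\ z&0\end{smallmatrix}\right)$, so $\|\mathcal R_1-\mathcal R_0\|=\|D_1-D_0\|\le\tau$. For $0<t<1$ we have $\mu_1\le\mu_t/t$ and $\mu_0\le\mu_t/(1-t)$, and hence
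\[
\|\tilde\ell\|^2\le\frac1t\,\mathbb E_{z\sim\mu_t}\|\ell_z\|^2,\qquad
\|\tilde r\|^2\le\frac1{1-t}\,\mathbb E_{w\sim\mu_t}\|r_w\|^2 .
\]

The derivative $P'(t)$ is obtained by averaging~\eqref{eq:one} over the other coordinates, drawn from $\mu_t$, and summing over $i$. The Cauchy--Schwarz inequality and~\eqref{eq:tele} give
\[
|P'(t)|\le\frac{2T\tau}{\sqrt{t(1-t)}}.
\]
Integrating, $P(1)-P(0)\le2\pi T\tau=\pi/10<1/3$ for every $n$, which is the desired contradiction.
\end{proof}

\end{document}
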